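# Exact Rate and Linear Speedup of Push-Pull over Digraphs with Slowly Mixing Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing proofs of linear speedup for stochastic Push-Pull require every stochastic gradient to be unbiased given the past. We remove this requirement for smooth nonconvex problems on static digraphs. The data may be dependent across time and across nodes. We assume that they are uniformly ($\phi$-)mixing, with no condition on the mixing rate, and that their sample gradients are Lipschitz and have bounded error. Independent noise of finite variance may be added.

Let $V(N)$ be the largest variance of a sum of at most $N$ consecutive network-averaged gradient errors, $L$ the smoothness constant, and $\Delta$ the initial gap. Fix the network and the stream. If $V$ is unbounded, the worst-case mean squared gradient norm under the best constant stepsize is

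$$
(1+o(1))\min_{N\ge1}\Big\{\frac{L\Delta N}{T}+\frac{V(N)}{2N^2}\Big\}=T^{-1/2+o(1)}.
$$

In this case, $n$ nodes with independent, identically distributed noise streams are asymptotically exactly $n$ times as fast as one node. If $V$ is bounded and nonzero, the rate is $\Theta(T^{-2/3})$.

## 1 Introduction

A network of $n$ nodes minimizes $f=\frac1n\sum_{i=1}^n f_i$, and node $i$ sees only stochastic gradients of $f_i$. On a digraph, the Push-Pull method [2, 3] uses a row-stochastic matrix $A$ and a column-stochastic matrix $B$:

$$
\mathbf x^{t+1}=A\mathbf x^t-\alpha\mathbf y^t,\qquad 
\mathbf y^{t+1}=B\mathbf y^t+\mathbf g^{t+1}-\mathbf g^t,\qquad \mathbf y^0=\mathbf g^0. \tag{1}
$$

All nodes start at the same point $x_0$. We study (1) without modification: there is one sample per node per iteration, and no batching or skipping of samples.

### 1.1 Linear speedup and dependent data

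Liang, Luo and Yuan [1] proved the rate $O(\sigma\sqrt{L\Delta/(nT)})+O(T^{-3/4})$ on strongly connected digraphs. You and Pu [4] also established linear speedup. Wang, He, Alghunaim and Yuan [5] obtained an $O(1/T)$ remainder and treated periodic networks. They also computed the exact value $\sigma\sqrt{2L\Delta/(nT)}$ on a quadratic over a static network. These results all assume conditionally unbiased noise, which excludes sensor streams, Markov chains and replay buffers.

Dependent data have mostly been studied for a single machine or with a server. The bounds in [6, 7, 8, 9] are expressed through a mixing time. A bound that uses the mixing time at a vanishing accuracy loses a power of $T$ when mixing is only polynomial. Huynh et al. [10] prove linear speedup for federated Markov streams, using a number of samples per round that grows with the accuracy. Huang, Zhou and Pu [11] obtain a $T^{-2/3}$ rate for gradient tracking with reshuffling on undirected graphs.

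### 1.2 Main results

We ask whether Push-Pull retains linear speedup on dependent data, and which property of the data determines its rate. Under Assumptions 1–4 below, we prove the following.

- **A finite-time bound (Theorem 1).** It involves the mixing coefficients only through one constant-accuracy mixing time, and only in a lower-order term.
- **The exact rate (Theorem 2).** We obtain the two alternatives stated in the abstract, with matching lower bounds on every admissible network and stream.
- **Linear speedup (Corollary 3).** For independent copies of one noise stream with unbounded $V$, the speedup is exactly $n$, however slowly the stream mixes. If $V(N)/N\to\Gamma\in(0,\infty)$, the rate is $(1+o(1))\sqrt{2L\Delta\Gamma/T}$.

Independent sampling is the special case $V(N)=N\sigma^2/n$. There the leading constant $44$ of [1, Theorem 5] becomes the optimal $\sqrt2$.

The rolling-sum estimate and the multi-step descent framework come from [1]. An iterate corrected for the noise stored in the tracker appears in [5]. Freezing the query point over a window is standard for dependent data [6, 7]. Section 4 adapts classical arguments of Ibragimov [12, 13] and Peligrad [14] to conditional moments, and includes full proofs. The key step is to use windows of length proportional to $1/\alpha$. Over such a window, the predictable part of the noise is negligible relative to its standard deviation, whatever the mixing rate.

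## 2 Notations and Assumptions

Bold letters denote $n\times d$ matrices with one row per node. A bar denotes the average of the rows, and vectors are written as rows when convenient. Put $|\mathbf u|=\|\mathbf u\|_F/\sqrt n$ for matrices and $|u|=\|u\|$ for vectors. For a random sequence, put

$$
\|u\|_T=\Big(\frac1T\sum_{t=0}^{T-1}\mathbb E|u^t|^2\Big)^{1/2}.
$$

The letter $C$ and the symbol $\lesssim$ stand for absolute constants. Sample spaces are standard Borel, and all maps are measurable.

**Assumption 1 (Network).** $A$ is row-stochastic and $B$ is column-stochastic. Moreover $A^j\to A_\infty=\mathbb 1\pi_A^\top$, $B^j\to B_\infty=\pi_B\mathbb 1^\top$, and $c:=n\pi_A^\top\pi_B>0$.

This holds for the primitive matrices used in [1]. Convergent matrix powers converge geometrically. Hence, with $\hat A_j=A^j-A_\infty$ and $\hat B_j=B^j-B_\infty$, the following quantities are finite:

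$$
s_A=\sum_{j\ge0}\|\hat A_j\|_2,\qquad s_B=\sum_{j\ge0}\|\hat B_j\|_2,\qquad
\kappa=1+\frac{\sqrt n\|\pi_A\|s_B+\sqrt n\|\pi_B\|s_A+2s_As_B}{c}.
$$

The effective stepsize is $\gamma=c\alpha$.

**Assumption 2 (Data).** Let $\xi^t=(\xi_1^t,\dots,\xi_n^t)$. There are a stationary law $\mathbb P_\star$ on sequences and numbers $1\ge\phi(j)\downarrow0$ with the following property. For all $k,j\ge0$, almost surely, the law of $(\xi^{k+j},\xi^{k+j+1},\dots)$ given $\xi^0,\dots,\xi^{k-1}$ is within total variation distance $\phi(j)$ of $\mathbb P_\star$.

This covers all stationary $\phi$-mixing sequences, and uniformly ergodic Markov chains from any initial state. For independent nodes, $\phi$ is at most the sum of the nodes' coefficients. Fix an integer $\tau\ge1$ with $\phi(\tau)\le1/8$.

**Assumption 3 (Oracle).** Node $i$ uses

$$
g_i^t=\nabla F_i(x_i^t;\xi_i^t)+\zeta_i^t,\qquad \zeta_i^t=\zeta_i(x_i^t;\omega_i^t).
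$$

The error $e_i(x;\xi)=\nabla F_i(x;\xi)-\nabla f_i(x)$ satisfies $\mathbb E_\star e_i(x;\xi_i^0)=0$ and $\|e_i(x;\xi)\|\le\sigma_1$. The seeds $\omega_i^t$ are independent of one another and of the data. For every $x$, $\mathbb E\zeta_i(x;\omega_i^t)=0$ and $\mathbb E\|\zeta_i(x;\omega_i^t)\|^2\le\sigma_0^2$.

**Assumption 4 (Smoothness).** $\nabla f$ is $L$-Lipschitz, and each $\nabla F_i(\cdot;\xi)$ is $\ell$-Lipschitz, where $\ell\ge L>0$. Also $f(x_0)-\inf f\le\Delta$ and $\frac1n\sum_i\|\nabla f_i(x_0)\|^2\le D^2$, where $\Delta>0$ and $D^2\ge2L\Delta$.

No continuity or boundedness is required of $\zeta_i$. The independent-sampling setting of [1] is therefore the case $F_i=f_i$, $\sigma_1=0$, $\ell=L$.

Put $\sigma^2=\sigma_0^2+\sigma_1^2$. Let $\mathbb E_k$ and $\mathbb P_k$ denote conditioning on all data and seeds before time $k$. Define

$$
\bar e^t(x)=\frac1n\sum_i e_i(x;\xi_i^t),\qquad S_{k,N}(x)=\sum_{t=k}^{k+N-1}\bar e^t(x),\qquad v_x(N)^2=\mathbb E_\star\|S_{0,N}(x)\|^2 .
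$$

The **variance profile** is

$$
V(N)=V_1(N)+\frac{N\sigma_0^2}{n},\qquad V_1(N)=\sup_x\max_{j\le N}v_x(j)^2 .
$$

We also need its conditional counterparts. Let $b(N)$ and $w_1(N)$ be the smallest constants such that, for all $x$, $k$ and $j\le N$, almost surely,

$$
\|\mathbb E_kS_{k,j}(x)\|\le b(N),\qquad \mathbb E_k\|S_{k,j}(x)\|^2\le w_1(N)^2 .
$$

Set $w(N)^2=w_1(N)^2+N\sigma_0^2/n$, so that $b\le w$. By continuity in $x$, the two bounds hold simultaneously for all $x$. They therefore apply at any point determined before time $k$.

We measure stationarity at the nodes' own iterates:

$$
\mathcal G_T=\frac1{nT}\sum_{t=0}^{T-1}\sum_{i=1}^n\mathbb E\|\nabla f(x_i^t)\|^2 .
$$

## 3 Analysis: Basic

This section does not use the decay of $\phi$.

### 3.1 Rolling Sum Lemma

**Lemma 1.** For any matrices $H_j$, both $\sum_{j\le t}H_{t-j}\mathbf u^j$ and $\sum_{j<t}H_{t-1-j}\mathbf u^j$ have $\|\cdot\|_T$-norm at most $\big(\sum_j\|H_j\|_2\big)\|\mathbf u\|_T$.

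*Proof.* Each is a sum of delayed copies of $\mathbf u$ multiplied by the $H_j$. Delaying a sequence and padding it with zeros does not increase $\|\cdot\|_T$. Apply the triangle inequality. ∎

### 3.2 Basic Transformation

We define a reference point $z^t$ recursively. Let $\mathbf h^t$ have rows $\nabla f_i(z^t)$, set $\mathbf h^{-1}=0$, and put

$$
\mathbf d^t=\mathbf h^t-\mathbf h^{t-1},\qquad \mathbf r^t=\mathbf g^t-\mathbf h^t,\qquad
\mathbf p^t=\sum_{j\le t}\hat B_{t-j}\mathbf d^j,\qquad \mathbf q^t=\sum_{j<t}\hat B_{t-1-j}\mathbf r^j,
$$

$$
\hat x^t=\pi_A^\top\mathbf x^t,\qquad z^t=\hat x^t+\alpha\pi_A^\top\mathbf q^t,\qquad \beta^t=c^{-1}\pi_A^\top\mathbf p^t .
$$

Thus $z^0=x_0$, and $z^t$ is determined before time $t$.

**Lemma 2.** We have $z^{t+1}=z^t-\gamma(\bar g^t+\beta^t)$ and $\|\beta\|_T\le\kappa\|\mathbf d\|_T$. Moreover,

$$
\max\{\|\mathbf x-\mathbb 1z\|_T,\ \|\hat x-z\|_T\}\le\gamma\kappa\big(\|\mathbf r\|_T+\|\bar g\|_T+\|\mathbf d\|_T\big).
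$$

*Proof.* With $\mathbf g^{-1}=0$, unrolling (1) gives

$$
\mathbf y^t=\sum_{j\le t}B^{t-j}(\mathbf g^j-\mathbf g^{j-1})=n\pi_B\bar g^t+\mathbf p^t+\mathbf q^{t+1}-\mathbf q^t .
$$

Since $\hat x^{t+1}=\hat x^t-\alpha\pi_A^\top\mathbf y^t$, the recursion for $z$ follows. Unrolling the first equation of (1) gives

$$
\mathbf x^t-\mathbb 1z^t=-\alpha\mathbb 1\pi_A^\top\mathbf q^t-\alpha\sum_{j<t}\hat A_{t-1-j}\mathbf y^j .
$$

By Lemma 1, $\|\mathbf p\|_T\le s_B\|\mathbf d\|_T$ and $\|\mathbf q\|_T\le s_B\|\mathbf r\|_T$, and

$$
\|\mathbf y\|_T\le\sqrt n\|\pi_B\|\,\|\bar g\|_T+s_B\|\mathbf d\|_T+2s_B\|\mathbf r\|_T .
$$

Now use $\|\pi_A^\top\mathbf u\|\le\sqrt n\|\pi_A\|\,|\mathbf u|$, Lemma 1 for $\hat A$, and the definition of $\kappa$. ∎

### 3.3 Consensus Lemma

Let $T=Km$, and divide time into $K$ windows of length $m$. Put $a^k=z^{km}$. A sequence indexed by windows is regarded as constant within each window. Define

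$$
G=\|\nabla f(a)\|_T,\qquad 
W=\ell\|\mathbf x-\mathbb 1z\|_T+\ell\|\hat x-z\|_T+\ell\|z-a\|_T+\|\beta\|_T,
$$

$$
\varepsilon=\gamma\ell(m+\kappa),\qquad \mathcal N=\gamma\ell\big(w(m)+\kappa\sigma\big)+\frac{\kappa D}{\sqrt T}.
$$

Both $G$ and $W$ are finite, because the gradients grow at most linearly. By smoothness,

$$
\big|\sqrt{\mathcal G_T}-G\big|\le W. \tag{2}
$$

For $t$ in window $k$, Lemma 2 gives

$$
z^{t+1}=z^t-\gamma\big(\nabla f(a^k)+\bar e^t(a^k)+\bar\zeta^t+\rho^t\big), \tag{3}
$$

where

$$
\rho^t=\beta^t+\frac1n\sum_i\big(\nabla F_i(x_i^t;\xi_i^t)-\nabla F_i(a^k;\xi_i^t)\big),\qquad \|\rho\|_T\le W .
$$

Given the entire data sequence and the earlier seeds, the $\zeta_i^t$ are independent and centered. The terms $\bar\zeta^t$ are thus orthogonal to one another and to $S_{km,j}(a^k)$. For $j\le m$, it follows that

$$
\mathbb E_{km}\Big\|S_{km,j}(a^k)+\sum_{t=km}^{km+j-1}\bar\zeta^t\Big\|^2\le w(m)^2. \tag{4}
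$$

**Lemma 3.** There is an absolute constant $\varepsilon_0\in(0,1/2]$ such that $\varepsilon\le\varepsilon_0$ implies $W\lesssim\varepsilon G+\mathcal N$.

*Proof.* Row $i$ of $\mathbf r^t$ is $e_i(x_i^t;\xi_i^t)+\zeta_i^t+\nabla f_i(x_i^t)-\nabla f_i(z^t)$. Each $\nabla f_i$ is $\ell$-Lipschitz, so $\|\mathbf r\|_T\le2\sigma+W$. Since $\bar g^t=\nabla f(z^t)+\bar r^t$, we also have $\|\bar g\|_T\le G+2\sigma+2W$.

Next, $|\mathbf d^0|\le D$, and $|\mathbf d^t|\le\ell\|z^t-z^{t-1}\|$ for $t\ge1$. Hence

$$
\|\mathbf d\|_T\le D/\sqrt T+\gamma\ell(\|\bar g\|_T+W).
$$

Substituting these estimates into Lemma 2 and using $\gamma\ell\le1$ yields

$$
\ell\|\mathbf x-\mathbb 1z\|_T+\ell\|\hat x-z\|_T+\|\beta\|_T\lesssim\gamma\ell\kappa(\sigma+G+W)+\kappa D/\sqrt T .
$$

Summing (3) from the start of each window and using (4) gives

$$
\ell\|z-a\|_T\le\gamma\ell\big(mG+w(m)+mW\big).
$$

Altogether $W\le C(\varepsilon G+\varepsilon W+\mathcal N)$. Choose $\varepsilon_0$ with $C\varepsilon_0\le1/2$. ∎

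### 3.4 Descent Lemma

Let $\eta=\gamma m$, and let $Z^k$ be the sum inside (4) with $j=m$. Summing (3) over window $k$ gives

$$
a^{k+1}=a^k-\eta\big(\nabla f(a^k)+M^k+R^k\big), \tag{5}
$$

where

$$
M^k=\frac{Z^k-\mathbb E_{km}Z^k}{m},\qquad R^k=\frac1m\Big(\mathbb E_{km}Z^k+\sum_{t=km}^{km+m-1}\rho^t\Big).
$$

The $M^k$ are martingale differences, and

$$
\|M\|_T\le w(m)/m,\qquad \|R\|_T\le b(m)/m+W. \tag{6}
$$

**Lemma 4.** After decreasing the absolute constant $\varepsilon_0$ if necessary, $\varepsilon\le\varepsilon_0$ implies

$$
\sqrt{\mathcal G_T}\le(1+C\sqrt\varepsilon)\,P+C\Big(\frac{b(m)}m+\mathcal N\Big),\qquad 
P^2:=\frac{\Delta}{\gamma T}+\frac{\gamma L\,w(m)^2}{2m}.
$$

*Proof.* Apply the smoothness inequality for $f$ to (5), take expectations, sum over $k$, and divide by $\eta K=\gamma T$. The term $\langle\nabla f(a^k),M^k\rangle$ has mean zero, so

$$
G^2-G\|R\|_T\le\frac\Delta{\gamma T}+\frac{\eta L}2\big(G+\|M\|_T+\|R\|_T\big)^2\le\Big(P+\sqrt\varepsilon\,(G+\|R\|_T)\Big)^2 .
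$$

The last step uses (6), $\eta L\le\varepsilon$, and the triangle inequality in $\mathbb R^2$.

If $G\ge\|R\|_T$, the left side is at least $(G-\|R\|_T)^2$. In either case, therefore, $G\le P+\sqrt\varepsilon\,G+2\|R\|_T$. By (6) and Lemma 3,

$$
G\le P+C\sqrt\varepsilon\,G+C\big(b(m)/m+\mathcal N\big).
$$

Absorb the term containing $G$ on the right, and then apply (2) and Lemma 3. ∎

The same proof bounds the time averages of $\mathbb E\|\nabla f(\hat x^t)\|^2$ and $\mathbb E\|\frac1n\sum_i\nabla f_i(x_i^t)\|^2$, since their square roots are also within $W$ of $G$. All upper bounds below thus hold for these criteria, which are the ones used in [1].

## 4 Convergence Analysis: Dependent Noise

### 4.1 Conditional Moment Lemma

We now replace the conditional quantities $b$ and $w$ by the profile $V$.

**Lemma 5.** Put $Q_N=\sqrt{V_1(N)}+\tau\sigma_1$. For all $x$, all $k,j\ge0$ and all $N'\le N$, almost surely,

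$$
\big(\mathbb E_k\|S_{k,N'}(x)\|^4\big)^{1/4}\le CQ_N, \tag{7}
$$

$$
\|\mathbb E_kS_{k,N'}(x)\|\le2j\sigma_1+C\phi(j)^{1/2}Q_N, \tag{8}
$$

$$
\Big|\big(\mathbb E_k\|S_{k,N'}(x)\|^2\big)^{1/2}-v_x(N')\Big|\le2j\sigma_1+C\phi(j)^{1/4}Q_N. \tag{9}
$$

*Proof.* We omit $x$ from the notation. Shifting a window by $j$ changes at most $2j$ terms, so

$$
\|S_{k,N'}-S_{k+j,N'}\|\le2j\sigma_1. \tag{10}
$$

Put $s=3\sqrt{V_1(N)}+2\tau\sigma_1$. Use (10) with $j=\tau$, Assumption 2, and Chebyshev's inequality under $\mathbb P_\star$. For every $k$ and $N'\le N$, they give

$$
\mathbb P_k(\|S_{k,N'}\|>s)\le\tfrac18+\tfrac19<\tfrac14 .
$$

Let $J$ be the first index $l\le N$ with $\|S_{k,l}\|>2s$, if there is one. On $\{J=l\}$, the remaining sum $S_{k+l,N-l}$ has norm at most $s$ with $\mathbb P_{k+l}$-probability at least $3/4$. When this happens, $\|S_{k,N}\|>s$. Therefore, for every $k$,

$$
\mathbb P_k\Big(\max_{l\le N}\|S_{k,l}\|>2s\Big)\le\frac{1/4}{3/4}=\frac13 .
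$$

At the first time the norm of the sum exceeds $r(2s+\sigma_1)$, it does so by at most $\sigma_1$. To exceed $(r+1)(2s+\sigma_1)$, the sum restarted at that time must exceed $2s$ in norm. Induction on $r$ gives

$$
\mathbb P_k\Big(\max_{l\le N}\|S_{k,l}\|>r(2s+\sigma_1)\Big)\le3^{-r},
$$

which proves (7).

The variable $S_{k,N'}$ is bounded, and its law converges in total variation to its stationary law $\mu$ as $k\to\infty$. Hence the fourth moment of $\mu$ is also at most $(CQ_N)^4$. By the tower property, the same holds for the conditional law $\nu$ of $S_{k+j,N'}$ under $\mathbb P_k$. For any $g\in L^2(\nu+\mu)$, Cauchy–Schwarz gives

$$
\Big\|\int g\,d(\nu-\mu)\Big\|\le\big(2\phi(j)\big)^{1/2}\Big(\int\|g\|^2\,d(\nu+\mu)\Big)^{1/2}.
$$

Taking $g(S)=S$ and using (10) proves (8), because $\mu$ is centered. Taking $g(S)=\|S\|^2$, and using (10) and $|\sqrt p-\sqrt q|\le\sqrt{|p-q|}$, proves (9). ∎

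In particular,

$$
V(N)\le w(N)^2\lesssim V(N)+\tau^2\sigma_1^2 . \tag{11}
$$

The first inequality follows from $v_x(j)^2=\lim_k\mathbb E\|S_{k,j}(x)\|^2$, which also gives $V_1\le w_1^2$.

### 4.2 Variance Growth Lemmas

**Lemma 6.** Suppose that $V$ is unbounded. There are numbers $\delta_N\to0$, depending only on $\phi,\tau,\sigma_1$ and $V$, for which the following hold.

1. $b(N)\le\delta_N\sqrt{V(N)}$ and $w(N)\le(1+\delta_N)\sqrt{V(N)}$, and the left side of (9) is at most $\delta_N\sqrt{V(N)}$. These bounds also hold for any other problem on the same stream, with the same $\sigma_0,\sigma_1$, whose profile is at most $V$.
2. $\sup_xv_x(N)^2=V_1(N)-o(V(N))$.
3. $V(N')/V(N)\to\lambda$ whenever $N\to\infty$ and $N'/N\to\lambda\in(0,\infty)$. In particular, $V(N)=N^{1+o(1)}$.

*Proof.* Set

$$
\delta_N=V(N)^{-1/2}\inf_{j\ge0}\Big\{2j\sigma_1+C\phi(j)^{1/4}\big(\sqrt{V(N)}+\tau\sigma_1\big)\Big\}.
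$$

For every fixed $j$, $\limsup_N\delta_N\le C\phi(j)^{1/4}$. Hence $\delta_N\to0$, and part 1 follows from Lemma 5.

Let $N'+N''\le N$, and expand the square of $S_{0,N'}+S_{N',N''}$. The cross term satisfies

$$
\big|\mathbb E\langle S_{0,N'},\mathbb E_{N'}S_{N',N''}\rangle\big|\le w(N)b(N).
$$

By part 1, uniformly in $x,N',N''$,

$$
v_x(N'+N'')^2=v_x(N')^2+v_x(N'')^2+o(V(N)). \tag{12}
$$

Taking $N''=N-N'$ gives $v_x(N)^2\ge v_x(N')^2-o(V(N))$. This proves part 2.

Fix a positive integer $r$. Iterating (12) gives $v_x(rN)^2=rv_x(N)^2+o(V(rN))$. By part 2, $V(rN)=rV(N)+o(V(rN))$, so $V(rN)/V(N)\to r$. Also $\sqrt{V(N+1)}\le\sqrt{V(N)}+\sigma$, so $V(N+1)/V(N)\to1$. These two limits give $V(\lfloor\lambda N\rfloor)/V(N)\to\lambda$ for rational $\lambda>0$. Monotonicity of $V$ then gives the first claim of part 3. The second follows from $V(2N)/V(N)\to2$ and monotonicity. ∎

**Lemma 7.** Suppose that $\sum_{k\ge0}\phi(2^k)^{1/2}<\infty$. Then $\Gamma=\lim_NV(N)/N$ exists, and $V_1(N)\le C_\phi\sigma_1^2N$, where $C_\phi$ depends only on $\phi$. If the nodes' streams are independent and each satisfies Assumption 2 with such a coefficient $\phi$, then $\Gamma$ exists and $V(N)\le(C_\phi\sigma_1^2+\sigma_0^2)N/n$.

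*Proof.* Take the smallest admissible $\tau$. Splitting a window in two gives $w_1(2N)^2\le2w_1(N)^2+2w_1(N)b(N)$. Hence $w_1(2N)\le\sqrt2\,w_1(N)+b(N)$.

Put $u_k=2^{-k/2}w_1(2^k)$. Apply (8) with $j=2^{\lfloor k/4\rfloor}$ and use $V_1\le w_1^2$ to obtain

$$
u_{k+1}\le\Big(1+C\phi(2^{\lfloor k/4\rfloor})^{1/2}\Big)u_k+C\tau\sigma_12^{-k/4},\qquad u_0\le\sigma_1 .
$$

Thus $u_k/\sigma_1$ is bounded in terms of $\phi$ alone, which gives the bound on $V_1$. (The case $\sigma_1=0$ is immediate.) The positive increments of $u_k$ are summable, so $u_k$ converges.

If $V$ is bounded, then $\Gamma=0$. Otherwise $w^2\sim V$ by (11) and Lemma 6, so $V(2^k)/2^k$ converges. Part 3 of Lemma 6 extends this limit to all $N$.

For independent nodes, the joint coefficient is at most $n\phi$, so $\Gamma$ exists. Apply the bound on $V_1$ to each node separately and add the variances. ∎

The summability condition holds for $\phi(j)=O(j^{-a})$ with any $a>0$, and even for $\phi(j)=O((\log j)^{-3})$.

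## 5 Convergence Analysis and Linear Speedup

### 5.1 Main Theorem: Basic

**Theorem 1.** Under Assumptions 1–4, put $\Sigma^2=\tau^2\sigma_1^2+\kappa^2\sigma^2$. For every $T\ge1$ and $0<\gamma\le\varepsilon_0/(4\ell\kappa)$,

$$
\mathcal G_T\lesssim\frac\Delta{\gamma T}+\gamma^2\ell^2\Big(V\big(\lceil1/(\gamma\ell)\rceil\big)+\Sigma^2\Big)+\frac{\kappa^2D^2}T. \tag{13}
$$

If $V(N)\le\bar\Gamma N$ for all $N$, a suitable constant stepsize gives

$$
\mathcal G_T\lesssim\sqrt{\frac{\ell\Delta\bar\Gamma}T}+\Big(\frac{\Sigma\ell\Delta}T\Big)^{2/3}+\frac{\kappa\ell\Delta+\kappa^2D^2}T. \tag{14}
$$

*Proof.* Take $m=\lfloor\varepsilon_0/(2\gamma\ell)\rfloor$. Then $m\ge1$, $\varepsilon\le\varepsilon_0$, and $1/m\lesssim\gamma\ell$. Since $b\le w$,

$$
\frac{\gamma Lw(m)^2}{m}+\frac{b(m)^2}{m^2}\lesssim\gamma^2\ell^2w(m)^2 .
$$

If $T\ge m$, apply Lemma 4 at the horizon $T'=m\lceil T/m\rceil\le2T$. Then (13) follows from $T\mathcal G_T\le T'\mathcal G_{T'}$ and (11).

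If $T<m$, use a single window of length $T$. Then $G^2=\|\nabla f(x_0)\|^2\le2L\Delta\le\Delta/(\gamma T)$, and (13) follows from (2), Lemma 3 and (11).

For (14), substitute $\gamma^{-1}=\sqrt{\ell\bar\Gamma T/\Delta}+(\ell^2\Sigma^2T/\Delta)^{1/3}+4\ell\kappa/\varepsilon_0$ into (13). ∎

For $\bar\Gamma>0$, Young's inequality bounds the middle term of (14) by the first term plus $\Sigma^2\ell\Delta/(\bar\Gamma T)$. For independent nodes as in Lemma 7, we therefore obtain $O(\sigma\sqrt{\ell\Delta/(nT)})+O(1/T)$, with a leading constant that depends only on the nodes' coefficient $\phi$.

### 5.2 Lower Bound Lemmas

Fix a problem satisfying Assumptions 1–4, with profile $V$. Let $\mathcal P$ be the class of all problems, in any dimension, that have the same network, stream and constants, and whose profile is at most $V$. Define

$$
\mathcal G_T^\star=\inf_{\alpha>0}\ \sup_{\mathcal P}\ \mathcal G_T,\qquad 
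\mathcal R_T=\min_{N\in\mathbb N,\,N\ge1}\Big\{\frac{L\Delta N}T+\frac{V(N)}{2N^2}\Big\}.
$$

Given $T$, $\alpha$ and a point $x^\circ\in\mathbb R^d$, we construct a member of $\mathcal P$. Put

$$
C_0=\frac{\sqrt n\,s_B+ns_A}{c},\qquad \lambda^2=\frac{\Delta}{\gamma(T+C_0)+1/(2L)},\qquad \theta_*=\gamma\lambda(T+C_0),
$$

with $\lambda>0$. Define $\psi:\mathbb R\to\mathbb R$ by $\psi(0)=0$ and $\psi'(\theta)=-\big(\lambda-L(\theta-\theta_*)_+\big)_+$. For $(\theta,u)\in\mathbb R\times\mathbb R^{d+1}$, let

$$
F_i(\theta,u;\xi)=\psi(\theta)+\frac L2\|u\|^2+\big\langle(e_i(x^\circ;\xi),0),u\big\rangle .
$$

Let $\zeta_i^t$ be an independent uniform sign times $\sigma_0$ in the last coordinate, and start at the origin. The initial gap is $\lambda\theta_*+\lambda^2/(2L)=\Delta$, and $\lambda^2\le2L\Delta\le D^2$. Hence this problem belongs to $\mathcal P$.

The $\theta$- and $u$-components of (1) evolve separately. Write $U=L\|\mathbf u\|_T$.

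**Lemma 8.** On this problem, $\mathcal G_T=\lambda^2+U^2$. If $V\not\equiv0$, there are $x^\circ$, $c_1>0$ and $T_0$, all independent of $\alpha$, such that $U\ge c_1\min\{1,\gamma\}$ for $T\ge T_0$.

*Proof.* As long as all earlier $\theta$-iterates are at most $\theta_*$, the $\theta$-iterate at time $t$ equals $\alpha\lambda\sum_{j<t}A^{t-1-j}B^j\mathbb 1$. We have

$$
A^lB^j\mathbb 1=c\mathbb 1+A^l\hat B_j\mathbb 1+n\hat A_l\pi_B .
$$

Every entry of that iterate is therefore at most $\gamma\lambda(t+C_0)$. By induction, $\psi'=-\lambda$ at all iterates before time $T$. This gives the formula for $\mathcal G_T$.

In the $u$-component, $\bar y^t=\bar g^t$ and $\alpha\mathbf y^t=A\mathbf u^t-\mathbf u^{t+1}$. The averaged noise $\chi^t=\bar g^t-L\bar u^t$ thus satisfies

$$
\|\chi^t\|\le(L+\|A\|_2/\alpha)\,|\mathbf u^t|+|\mathbf u^{t+1}|/\alpha .
$$

Also $\mathbb E\|\chi^t\|^2\to v_{x^\circ}(1)^2+\sigma_0^2/n$. Since $v_x(j)\le jv_x(1)$ and $V\not\equiv0$, this limit is positive for some $x^\circ$. Take the root mean square of the last display over $t\le T-2$. ∎

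**Lemma 9.** Suppose that $V$ is unbounded, $\gamma\to0$ and $\gamma T\to\infty$. Put $N=\lceil1/(\gamma L)\rceil$ and $H=V(N)/N^2$. For each sufficiently small fixed $\delta>0$, the points $x^\circ$ can be chosen so that

$$
U^2\ge\big(1-C\sqrt\delta-o(1)\big)H/2 .
$$

*Proof.* Take $m=\lfloor\delta N\rfloor$. Since $m/T\to0$, we may round $T$ down to $Km$. Apply Section 3 to the $u$-component, for which $\ell=L$, $D=0$ and $\varepsilon\to\delta$. Lemma 6 gives

$$
V(m)/m\sim V(N)/N,\qquad b(m)/m=o(\sqrt H),\qquad \mathcal N\le(\sqrt\delta+o(1))\sqrt H .
$$

By part 2 of Lemma 6, choose $x^\circ$ with $v_{x^\circ}(m)^2\ge V_1(m)-o(V(m))$. The independent noise has variance exactly $\sigma_0^2$. Part 1 of Lemma 6 then gives, uniformly in $k$,

$$
\mathbb E\|M^k\|^2\ge(1-o(1))V(m)/m^2 .
$$

Define $\tilde a^{k+1}=(1-\eta L)\tilde a^k-\eta M^k$ with $\tilde a^0=0$. Orthogonality of the $M^k$ yields

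$$
L^2\,\mathbb E\|\tilde a^k\|^2\ge(1-o(1))\frac{\eta L}2\,\frac{V(m)}{m^2}\big(1-(1-\eta L)^{2k}\big).
$$

The average of $(1-\eta L)^{2k}$ over $k<K$ is at most $1/(\gamma LT)\to0$. Since $\eta L\sim m/N$, we obtain $L^2\|\tilde a\|_T^2\ge(1-o(1))H/2$.

By (5), $a^k-\tilde a^k=-\eta\sum_{j<k}(1-\eta L)^{k-1-j}R^j$. Lemma 1 gives $L\|a-\tilde a\|_T\le\|R\|_T$. Combining this with (6) and Lemma 3, we get

$$
(1+C\delta)\,G\ge\big(2^{-1/2}-C\sqrt\delta-o(1)\big)\sqrt H .
$$

Finally, (2) and Lemma 3 give $U\ge(1-C\delta)G-C\mathcal N$. ∎

### 5.3 Main Theorem

**Theorem 2.** Under Assumptions 1–4, fix the network, the stream, the constants and the profile $V$, and let $T\to\infty$.

1. If $V$ is unbounded, then
$$
\mathcal G_T^\star=(1+o(1))\,\mathcal R_T=T^{-1/2+o(1)} .
$$
The upper bound is attained with $\alpha=1/(cLN_T)$, where $N_T$ is a minimizer in the definition of $\mathcal R_T$.
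2. If $V$ is bounded and not identically zero, then $\mathcal G_T^\star=\Theta(T^{-2/3})$.

*Proof.* **Part 1, upper bound.** Lemma 6 gives $V(N)=N^{1+o(1)}$, and hence $\mathcal R_T=T^{-1/2+o(1)}$. Since $\mathcal R_T\to0$ and $V(N)\ge V(1)>0$, we have $N_T\to\infty$ and $N_T/T\to0$. Put $H=V(N_T)/N_T^2\le2\mathcal R_T$.

Fix a small $\delta>0$. Take $\gamma=1/(LN_T)$ and $m=\lfloor\delta/(\gamma\ell)\rfloor$. Then $\varepsilon\to\delta$ and $m/N_T\to\delta L/\ell$. Since $m/T\to0$, we may round $T$ up to a multiple of $m$. By Lemma 6, uniformly over $\mathcal P$,

$$
P^2\le(1+o(1))\mathcal R_T,\qquad \frac{b(m)^2}{m^2}=o(H),\qquad \gamma^2\ell^2w(m)^2\le\Big(\frac{\delta\ell}L+o(1)\Big)H .
$$

Moreover $\gamma^2=o(H)$ because $V(N_T)\to\infty$, and $1/T=o(\mathcal R_T)$ because $N_T\to\infty$. Lemma 4 therefore gives

$$
\limsup_{T\to\infty}\ \sup_{\mathcal P}\sqrt{\mathcal G_T/\mathcal R_T}\le1+C\sqrt{\delta\ell/L}.
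$$

The stepsize does not depend on $\delta$, so we may let $\delta\downarrow0$.

**Part 1, lower bound.** Consider any sequence of stepsizes $\gamma=\gamma_T$. Every subsequence has a further subsequence of one of three kinds.

- If $\gamma$ is bounded away from zero, then so is $U$, by Lemma 8.
- If $\gamma T$ is bounded, then $\lambda^2$ is bounded away from zero.
- If $\gamma\to0$ and $\gamma T\to\infty$, then $\lambda^2\sim L\Delta N/T$ with $N=\lceil1/(\gamma L)\rceil$.

In the first two cases, $\sup_{\mathcal P}\mathcal G_T/\mathcal R_T\to\infty$. In the third, Lemmas 8 and 9 give

$$
\sup_{\mathcal P}\mathcal G_T\ge\big(1-C\sqrt\delta-o(1)\big)\Big(\frac{L\Delta N}T+\frac{V(N)}{2N^2}\Big)\ge\big(1-C\sqrt\delta-o(1)\big)\mathcal R_T .
$$

Let $\delta\downarrow0$.

**Part 2.** The upper bound is (13) with $\gamma=T^{-1/3}$. By Lemma 8, for large $T$ and every $\gamma>0$,

$$
\sup_{\mathcal P}\mathcal G_T\ge\frac{\Delta}{\gamma(T+C_0)+1/(2L)}+c_1^2\min\{1,\gamma^2\}.
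$$

The first term is $\Omega(T^{-2/3})$ when $\gamma\le T^{-1/3}$, and the second is $\Omega(T^{-2/3})$ otherwise. ∎

**Corollary 3 (Linear speedup).** Under Assumptions 1–4, the following hold.

1. If $V(N)/N\to\Gamma\in(0,\infty)$, then $\mathcal G_T^\star\sim\sqrt{2L\Delta\Gamma/T}$.
2. Suppose that the nodes have independent copies of one stream and a common error field $e_i=e$; the $f_i$ may differ. If $V$ is unbounded, then $\mathcal G_T^\star$ is asymptotic to the corresponding value for single-node SGD after $nT$ iterations.

*Proof.* Part 1 follows from Theorem 2 by minimizing $L\Delta N/T+\Gamma/(2N)$, since $N_T\to\infty$.

For part 2, let $V^{(1)}$ be the single-node profile, so that $V=V^{(1)}/n$. By Lemma 6, as $N\to\infty$,

$$
\frac{L\Delta N}T+\frac{V^{(1)}(N)}{2nN^2}\sim\frac{L\Delta\,(nN)}{nT}+\frac{V^{(1)}(nN)}{2(nN)^2}.
$$

The minimizers tend to infinity, and rounding to a multiple of $n$ has no asymptotic effect. Hence $\mathcal R_T$ is asymptotic to its single-node counterpart at horizon $nT$. Apply Theorem 2 to both, noting that (1) is SGD when $n=1$. ∎

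**Example (Replay).** Each node independently draws i.i.d. samples $(\upsilon^t)_{t\in\mathbb Z}$ and uses $\xi^t=\upsilon^{t-J_t}$. The ages $J_t\ge0$ are i.i.d. integers with finite mean, independent of the samples.

Resampling all $\upsilon^s$ with $s<k$ changes a node's data from time $k+j$ onward with probability at most $\sum_{l\ge j}\mathbb P(J>l)$. Assumption 2 thus holds with $\phi(j)=\min\{1,n\,\mathbb E(J-j)_+\}$, which can tend to zero arbitrarily slowly.

Let $J'$ be an independent copy of $J$. The correlation of the errors at lag $l\ne0$ is $\mathbb P(J'-J=l)$. Take $\sigma_0=0$ and suppose $s^2=\sup_x\frac1n\sum_i\mathbb E_\star\|e_i(x;\xi_i^0)\|^2>0$. Under Assumptions 1, 3 and 4, Corollary 3 gives

$$
\mathcal G_T^\star\sim s\sqrt{\frac{2\,(2-\mathbb P(J=J'))\,L\Delta}{nT}} .
$$

Such replay asymptotically costs at most a factor of two in iterations. The second alternative of Theorem 2 also occurs: take $\sigma_0=0$ and errors $\upsilon^t-\upsilon^{t-1}$ with bounded, nonconstant i.i.d. $\upsilon^t$.

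## 6 Conclusion

Under Assumptions 1–4 and an unbounded variance profile, that profile determines the leading term of Push-Pull exactly. The digraph and the mixing rate have no further effect on this term.

The lower bounds concern Push-Pull with constant stepsizes, not all algorithms, and the hard problem may depend on the horizon and the stepsize. The $o(1)$ terms depend on the network, the stream and the problem constants. We have not optimized the network dependence of the lower-order terms in Theorem 1.
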